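\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\title{Both Players in the Spectral Norm: Nonconvex--Concave Minimax\\ Optimization Has Complexity $\widetilde\Theta(\epsilon^{-5})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal updates minimize functions that are smooth in the spectral norm at a rate independent of the matrix size. For games between two matrix players, published guarantees grow polynomially with the rank, and neither player has a strongly convex regularizer of bounded range. We determine the deterministic gradient complexity of such games in high dimension. Suppose the objective is $L$-smooth in the spectral norms of both variables, nonconvex in the first, and concave in the second over a spectral ball of radius $D$. With initial gap $\Delta$, finding an $\epsilon$-stationary point in the nuclear norm takes
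\[
\widetilde\Theta\!\left(L^4D^3\Delta/\epsilon^5\right)
\]
queries, whereas the Euclidean exponent is $3$. The upper bound depends only logarithmically on the rank. It is attained by \textbf{MoveGDA}, an orthogonal-update method whose preconditioners adapt to the movement of the iterates, and it rests on a nonlinear form of the noncommutative Grothendieck inequality. The lower bound holds for every deterministic first-order method. We also solve convex--concave games on two spectral balls with $\widetilde O(\epsilon^{-4})$ queries.
\end{abstract}

\section{Introduction}

In adversarial training and generative modelling, both the learner and its opponent are often described by matrices. The Muon optimizer \cite{muon} moves a matrix along the polar factor of a gradient estimate. Its theoretical appeal is that, under smoothness in the spectral norm, such updates reach a gradient of nuclear norm $\epsilon$ in $O(L\Delta/\epsilon^2)$ exact steps, whatever the width \cite{kovalev,pethick}.

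Zhai, Wang, Yan, Ding and Zhang \cite{zhai} apply orthogonal updates to both players of a minimax problem and ask whether they can attain the optimal rate. They assume spectral smoothness in both variables and $\mu$-strong concavity in the Frobenius norm. Their bounds contain powers of the rank. Part of this dependence is built into the assumptions: together they give $\mu\|V\|_F^2\le L\|V\|_\op^2$ for every dual direction $V$, so $L/\mu$ is at least the smaller dimension of the dual matrix. A theory that is uniform in the width of both players must therefore do without strong concavity.

The usual substitutes are also unavailable. Mirror-prox, dual smoothing and Moreau regularization each need a strongly convex function for at least one player. On the spectral unit ball of $r\times r$ matrices, every $1$-strongly convex function has range $\Omega(r)$. This leads to the following question.

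\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{When both players have spectral geometry, can a minimax problem be solved without polynomial dependence on the width, and what is the optimal rate?}}}
\end{center}

\subsection{Main Contribution}

We answer both parts for deterministic methods with exact gradients, up to logarithmic factors.

\begin{itemize}
\item \textbf{An algorithm.} MoveGDA finds an $\epsilon$-stationary point with $\widetilde O(L^4D^3\Delta/\epsilon^5)$ queries (Theorem~\ref{thm:upper}). Only $\widetilde O(L^2D\Delta/\epsilon^3)$ of them use the primal gradient. The analysis shows that concavity makes the coupling nearly bilinear along near-optimal dual iterates. Grothendieck's inequality then supplies the Hilbertian estimate that neither norm provides.

\item \textbf{A matching lower bound.} Every deterministic first-order method needs $\widetilde\Omega(L^4D^3\Delta/\epsilon^5)$ queries (Theorem~\ref{thm:lower}). In the hard instance, each decrease of $\epsilon^2/L$ requires about $LD/\epsilon$ exchanges between the players. Each exchange is concealed behind a new dual problem that costs about $(LD/\epsilon)^2$ queries.

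\item \textbf{Convex--concave games.} The same method reaches duality gap $\delta$ on two spectral balls with $\widetilde O((LD^2/\delta)^4)$ queries (Corollary~\ref{cor:cc}).
\end{itemize}

\subsection{Comparisons with Prior Approaches}

Table~\ref{tab} lists the closest results. The Euclidean nonconvex--concave complexity is of order $L^2D\Delta/\epsilon^3$ \cite{ljj,pan,zxs}. Applying a Euclidean method here replaces $D$ by $\sqrt rD$ and $\epsilon$ by $\epsilon/\sqrt r$, which costs a factor $r^2$. Our results show that this factor can be exchanged for $(LD/\epsilon)^2$, and that no smaller power suffices in high dimension.

\begin{table}[h]
\centering\small
\caption{Guarantees under spectral smoothness in both variables, with rank bound $r$.}\label{tab}
\begin{tabular}{llcl}
\toprule
Result & Inner problem & Rank dependence & Queries\\
\midrule
AdaSGDA \cite{zhai} & strongly concave & polynomial & $O(\epsilon^{-4})$ mini-batches\\
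Euclidean methods \cite{ljj,zxs} & concave & $r^2$ & $\widetilde O(r^2L^2D\Delta\epsilon^{-3})$\\
Euclidean lower bounds \cite{pan,zxs} & concave & -- & $\Omega(L^2D\Delta\epsilon^{-3})$\\
\textbf{MoveGDA (this paper)} & concave & polylogarithmic & $\widetilde O(L^4D^3\Delta\epsilon^{-5})$\\
\textbf{Lower bound (this paper)} & concave & -- & $\widetilde\Omega(L^4D^3\Delta\epsilon^{-5})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Problem Model}

We study
\begin{equation}\label{problem}
\min_{X\in\R^{m_x\times n_x}}\Phi(X),\qquad
\Phi(X):=\max_{Y\in\R^{m_y\times n_y},\ \|Y\|_\op\le D}f(X,Y).
\end{equation}
A query at a feasible pair returns $f$, $\nabla_Xf$ and $\nabla_Yf$. We call $X$ \emph{$\epsilon$-stationary} if some $X'$ with $\|X'-X\|_\op\le\epsilon/L$ satisfies
\begin{equation}\label{stat}
\Phi'(X';V)\ge-\epsilon\|V\|_\op\quad\text{for all }V.
\end{equation}
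Here $\Phi'$ is the directional derivative, so \eqref{stat} says that $\Phi$ has a subgradient of nuclear norm at most $\epsilon$ at $X'$. In Euclidean spaces, this notion agrees up to constants with the usual Moreau-envelope criterion.

\textbf{Notations.} We write $\|\cdot\|_\op$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\cB$ for the spectral unit ball of the relevant size. Let $r=\max\{\min(m_x,n_x),\min(m_y,n_y)\}$. The letters $c,C$ denote positive absolute constants that may change between lines. The \emph{square function} of a finite sequence of matrices is
\[
\sq(Z):=\max\Big\{\Big\|\sum_tZ_tZ_t^\top\Big\|_\op,\ \Big\|\sum_tZ_t^\top Z_t\Big\|_\op\Big\}^{1/2}.
\]

\subsection{Orthogonal Updates}

The polar factor $\mathrm{Orth}(G)$ maximizes $\langle G,\cdot\rangle$ over $\cB$. Hence the Frank--Wolfe iteration for minimizing $\phi$ on $\cB$,
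\begin{equation}\label{fw}
W\leftarrow(1-\gamma_j)W-\gamma_j\,\mathrm{Orth}(\nabla\phi(W)),\qquad\gamma_j=2/(j+2),
\end{equation}
is an orthogonal update with weight decay. Both players in our method solve their subproblems with \eqref{fw}.

\section{Algorithm Development}

The design has to overcome two obstacles.
\begin{enumerate}
\item \textbf{No suitable metric is known in advance.} The directions in which the players interact are unknown, and they may change from point to point.
\item \textbf{The primal problem has no convexifying regularizer.} A Frobenius penalty large enough to make it convex costs a factor $r$.
\end{enumerate}

\subsection{Algorithm Development of the Local Solver}

\textbf{Spectral trust region.} Fix a center $\bar X$ and a radius $h\le D$. Put $R=D/h$ and
\[
\tilde f(U,V):=f(\bar X+hU,DV)/(Lh^2),\qquad U,V\in\cB.
\]
At this scale $\tilde f$ is affine in $U$ up to an error $1/2$, which takes the place of convexity.

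\textbf{Movement-adaptive preconditioning.} Each player keeps an iterate $W_t$ in a compact convex set $\cK$ with $0\in\cK\subseteq\cB$, together with two positive definite matrices $A_t,B_t$. We use $\cK=\cB$ except in Corollary~\ref{cor:cc}. Initially $W_0=0$, $A_0=I/r$ and $B_0=I/r$. Define
\[
\|W\|_t^2:=\langle W,A_tW+WB_t\rangle.
\]
Given a smooth convex loss $\phi_t$, the operation $\mathrm{Step}(\phi_t)$ runs Frank--Wolfe on $\phi_t+\frac12\|\cdot-W_{t-1}\|_{t-1}^2$. It stops at the first point $W_t$ for which, with $Z_t=W_t-W_{t-1}$,
\begin{equation}\label{step}
\langle\nabla\phi_t(W_t)+A_{t-1}Z_t+Z_tB_{t-1},\,W_t-W\rangle\le1\quad\text{for all }W\in\cK.
\end{equation}
It then sets
\begin{equation}\label{met}
A_t=\big(A_{t-1}(I+\tfrac18Z_tZ_t^\top)A_{t-1}\big)^{1/2},\qquad
B_t=\big(B_{t-1}(I+\tfrac18Z_t^\top Z_t)B_{t-1}\big)^{1/2}.
\end{equation}
A direction in which the player keeps moving thus becomes exponentially more expensive. This will force the square function of the whole trajectory to be logarithmic.

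\begin{algorithm}[h]
\caption{$\mathrm{Local}(\bar X,h)$}\label{alg1}
\begin{algorithmic}[1]
\STATE $n=\lceil R\rceil+1$, \ $U_0=0$, \ $V_0=0$, \ $P_{-1}=P_0=\nabla_U\tilde f(0,0)$.
\FOR{$t=1,\dots,n$}
\STATE $U_t=\mathrm{Step}(\langle2P_{t-1}-P_{t-2},\cdot\rangle)$ for the primal player. This uses no queries.
\STATE $V_t=\mathrm{Step}(-\tilde f(U_t,\cdot))$ for the dual player.
\STATE $P_t=\nabla_U\tilde f(0,V_t)$.
\ENDFOR
\STATE Return $\bar X+\frac hn\sum_{t=1}^nU_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Development of MoveGDA}

The outer method repeats the local solver until it stops making progress. Below, $\widehat\Phi(X)\in[\Phi(X)-Lh^2,\Phi(X)]$ is computed by Frank--Wolfe, and $C_0$ is a large absolute constant.

\begin{algorithm}[h]
\caption{MoveGDA}\label{alg2}
\begin{algorithmic}[1]
\STATE $\ell=\log(erLD/\epsilon)$, \ $h=\epsilon/(C_0\ell^3L)$, \ $X_0=0$.
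\FOR{$j=0,1,\dots$}
\STATE $X_{j+1}=\mathrm{Local}(X_j,h)$.
\STATE If $\widehat\Phi(X_j)-\widehat\Phi(X_{j+1})<\epsilon h/4$, return $X_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Technical challenges}

\begin{itemize}
\item \textbf{Nonlinear coupling.} The error of the local solver is a sum $\sum_t\langle P_t-P_{t-1},U_{t+1}-U_t\rangle$. Bounding it term by term is too crude. For a bilinear game, Grothendieck's inequality bounds it by the two square functions, but a general Lipschitz map admits no such estimate. Concavity is what makes the extension possible (Lemmas~\ref{lem:affine} and~\ref{lem:groth}).

\item \textbf{Hiding information under concavity.} The hard instance contains many difficult dual problems, while the smoothness budget pays for only one at each scale. The difficulty must follow the algorithm's progress without breaking concavity (Lemma~\ref{lem:energy}).
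\end{itemize}

\subsection{Assumptions}

\begin{assumption}[Joint smoothness]\label{as1}
For $Z\in\{X,Y\}$ and all feasible pairs,
\[
\|\nabla_Zf(X_1,Y_1)-\nabla_Zf(X_2,Y_2)\|_*\le L\big(\|X_1-X_2\|_\op+\|Y_1-Y_2\|_\op\big).
\]
\end{assumption}

\begin{assumption}[Concavity and initial gap]\label{as2}
The function $f(X,\cdot)$ is concave for every $X$, and $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

Up to a constant, Assumption~\ref{as1} is the noiseless form of the smoothness assumption in \cite{zhai}. We do not assume bounded gradients.

\subsection{Theoretical Results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $0<\epsilon\le LD$, and put $\ell=\log(erLD/\epsilon)$. Algorithm~\ref{alg2} returns an $\epsilon$-stationary point after
\[
O\!\left(\ell^{12}\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(\frac{LD}{\epsilon}\Big)^3\right)
\]
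queries. It uses $\nabla_Xf$ in only $O\big(\ell^6(1+L\Delta/\epsilon^2)LD/\epsilon\big)$ of them.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Put $\ell=\log(L\Delta/\epsilon^2)$, and suppose that $\Delta\ge C\epsilon D$ and $LD\ge C(1+\ell^4)\epsilon$. There are matrix dimensions polynomial in $L\Delta/\epsilon^2$ for which every deterministic algorithm needs at least
\[
\frac{c}{\ell^{16}}\cdot\frac{L^4D^3\Delta}{\epsilon^5}
\]
queries to find an $\epsilon$-stationary point, on some $f$ satisfying Assumptions~\ref{as1} and~\ref{as2}.
\end{theorem}

For fixed $L,D,\Delta$, the two conditions hold for all small $\epsilon$. On these instances $\log r=O(\ell)$, so the theorems match up to logarithms.

\begin{corollary}[Convex--concave games]\label{cor:cc}
Let $f$ be convex--concave and satisfy Assumption~\ref{as1} on the whole space. Restrict both players to spectral balls of radius $D$, and let $0<\delta\le LD^2$. A pair with duality gap at most $\delta$ can be found with $(LD^2/\delta)^4\,\mathrm{polylog}(erLD^2/\delta)$ queries.
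\end{corollary}

\begin{remark}
The upper bounds also cover several layers, normed by their largest spectral norm, and vectors in the $\ell_\infty$ norm. It suffices to compose $f$ with the projection onto block-diagonal matrices, which is a contraction in the spectral norm.
\end{remark}

\section{Conclusions and Limitations}

Nonconvex--concave games between two spectral players can be solved with only logarithmic dependence on the width, and the optimal deterministic exponent is $5$. The method has nested loops, uses exact gradients, and needs $L$ and $D$. The lower bound does not cover randomized algorithms. We do not claim that the exponent in Corollary~\ref{cor:cc} is optimal.

\appendix

\section{Related Works}

\textbf{Minimax Optimization.} Projection-free methods with a linear oracle for both players have $O(\epsilon^{-6})$ guarantees \cite{boroun,giang}. These use a gap criterion and Euclidean constants, which depend on the rank in our setting. Area convexity \cite{sherman} bypasses the $\ell_\infty$ regularization barrier for explicitly given bilinear problems. Our extrapolation step comes from \cite{cp}, and solving proximal steps by Frank--Wolfe comes from \cite{lanzhou}.

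\textbf{Orthogonal and Adaptive Methods.} The trust-region and Frank--Wolfe views of Muon appear in \cite{kovalev,pethick}. Shampoo \cite{shampoo} builds left and right preconditioners from gradients, whereas \eqref{met} builds them from displacements. The logarithmic estimate in Lemma~\ref{lem:metric} is a variant of a matrix inequality in \cite{xie}. The idea of linearizing a Lipschitz map by averaging, used in Lemma~\ref{lem:groth}, goes back to \cite{lind}.

\textbf{Lower Bounds.} We use the zero-chain method and a version of the nonconvex chain of \cite{carmon}. Placing dual chains between primal coordinates follows \cite{li,zhang}. Locally smoothed maxima with offsets come from \cite{gn}.

\section{Supporting Lemmas}

We use three published results.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Noncommutative Grothendieck inequality \cite{pisier,haagerup}.)} If a bilinear form on two real matrix spaces satisfies $|\mathsf b(Z,Z')|\le\|Z\|_\op\|Z'\|_\op$, then $|\sum_t\mathsf b(Z_t,Z_t')|\le8\sq(Z)\sq(Z')$.
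\item[(b)] \emph{(Matrix Khintchine inequality \cite[Theorem 4.1.1]{tropp}.)} For at most $n$ matrices of rank at most $r$ and independent symmetric variables $|\theta_t|\le1/2$, we have $\E\|\sum_t\theta_tZ_t\|_\op\le\sq(Z)\sqrt{\log(2rn)}$.
\item[(c)] \emph{(Frank--Wolfe gap \cite[Theorem 2]{jaggi}.)} If $\phi$ is convex and $H$-smooth in the spectral norm on a compact convex $\cK\subseteq\cB$, then one of the first $O(1+H)$ Frank--Wolfe iterates satisfies $\max_{W'\in\cK}\langle\nabla\phi(W),W-W'\rangle\le1$.
\end{enumerate}
\end{lemma}

The constant in (a) is $2$ for complex square matrices; padding and complexifying cost at most a factor $4$. For (b), restrict to the joint row and column spaces, which have dimension at most $rn$.

\begin{lemma}[Concavity makes the coupling nearly affine]\label{lem:affine}
Let $\phi(U,V)$ be $1$-smooth in $U$ on the whole space and concave in $V$. Fix $U$, a probability vector $\lambda$, and $\bar V=\sum_t\lambda_tV_t$. Put $G=\phi(U,\bar V)-\sum_t\lambda_t\phi(U,V_t)$. Then
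\[
\Big\|\sum_t\lambda_t\nabla_U\phi(U,V_t)-\nabla_U\phi(U,\bar V)\Big\|_*\le2\sqrt G.
\]
\end{lemma}

\begin{proof}
Call the matrix on the left $M$. For $Z\in\cB$ and $s>0$, concavity gives $\sum_t\lambda_t\phi(U+sZ,V_t)\le\phi(U+sZ,\bar V)$. Expanding both sides at $U$ yields $s\langle M,Z\rangle\le G+s^2$. Optimize over $s$ and $Z$.
\end{proof}

\begin{lemma}[Nonlinear Grothendieck inequality]\label{lem:groth}
Let $P$ be $R$-Lipschitz from $(\cB,\|\cdot\|_\op)$ to the nuclear norm. Let $V_1,\dots,V_n\in\cB$ with $n\ge2$. Suppose that
\[
\Big\|P\Big(\sum_t\lambda_tV_t\Big)-\sum_t\lambda_tP(V_t)\Big\|_*\le\eta
\]
for every probability vector with $\max_t\lambda_t\le2/(n-1)$. Put $\delta V_t=V_t-V_{t-1}$. Then, for all $Z_2,\dots,Z_n$ of rank at most $r$,
\[
\Big|\sum_{t=2}^n\langle P(V_t)-P(V_{t-1}),Z_t\rangle\Big|
\le12\sq(Z)\Big(R\sq(\delta V)+n\eta\sqrt{\log(2rn)}\Big).
\]
\end{lemma}

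\begin{proof}
Contracting the ball slightly and convolving shows that $P$ is a uniform limit of smooth $R$-Lipschitz maps. We may therefore assume that $P$ is smooth. Let $\theta_2,\dots,\theta_n$ be independent and uniform on $[0,1]$, and set
\[
V_\theta=\frac1{n-1}\sum_{t=2}^n(V_{t-1}+\theta_t\,\delta V_t),\qquad
Z_\theta=\sum_{t=2}^n(\theta_t-\tfrac12)Z_t.
\]
Integration by parts in each $\theta_t$ gives
\[
\E\langle P(V_\theta),Z_\theta\rangle=\frac1{n-1}\,\E\sum_t\frac{\theta_t(1-\theta_t)}2\langle P'(V_\theta)[\delta V_t],Z_t\rangle.
\]
For fixed $\theta$, all terms involve the same bilinear form, whose norm is at most $R$. The weights are at most $1/8$. By Lemma~\ref{lem:known}(a), the right side is at most $R\sq(\delta V)\sq(Z)/(n-1)$ in absolute value.

By hypothesis, $P(V_\theta)$ is within $\eta$ of
\[
\frac1{n-1}\sum_t\big[P(V_{t-1})+\theta_t(P(V_t)-P(V_{t-1}))\big].
\]
The expected inner product of this matrix with $Z_\theta$ is the sum to be bounded, divided by $12(n-1)$. The error is at most $\eta\,\E\|Z_\theta\|_\op$, and Lemma~\ref{lem:known}(b) finishes the proof.
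\end{proof}

\begin{lemma}[Movement-adaptive preconditioners]\label{lem:metric}
Let \eqref{step} and \eqref{met} hold, and put $\tau_t=\tr(A_t-A_0)+\tr(B_t-B_0)$. Then $\tau_t\ge0$ and $\|W\|_t^2\le(2+\tau_t)\|W\|_\op^2$. Moreover, for every $W\in\cK$,
\[
\sum_{s\le t}\big(\phi_s(W_s)-\phi_s(W)\big)\le t+1-6\tau_t,\qquad
\sq(Z_1,\dots,Z_t)\le6+3\log(1+r\tau_t).
\]
\end{lemma}

\begin{proof}
The square root is operator monotone, so $A_s$ and $B_s$ increase with $s$. Therefore
\[
0\le\|W\|_s^2-\|W\|_{s-1}^2\le(\tau_s-\tau_{s-1})\|W\|_\op^2.
\]
Also $\|W\|_0^2\le2\|W\|_\op^2$, which proves the first claims.

Concavity of $S\mapsto\tr S^{1/2}$ gives $\tau_s-\tau_{s-1}\le\|Z_s\|_{s-1}^2/16$. By convexity of $\phi_s$ and \eqref{step},
\begin{align*}
\phi_s(W_s)-\phi_s(W)
&\le1+\tfrac12\big(\|W-W_{s-1}\|_{s-1}^2-\|W-W_s\|_{s-1}^2-\|Z_s\|_{s-1}^2\big)\\
&\le1+\tfrac12\|W-W_{s-1}\|_{s-1}^2-\tfrac12\|W-W_s\|_s^2+(2-8)(\tau_s-\tau_{s-1}).
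\end{align*}
Summing proves the regret bound.

For the square function, put $M_s=A_s^2-A_{s-1}^2$ and $K_s(z)=(A_s^2+z^2I)^{-1}$. Since $\|Z_s\|_\op\le2$, we have $M_s\preceq A_{s-1}^2/2$. Thus $H=K_{s-1}^{1/2}M_sK_{s-1}^{1/2}\preceq I/2$, and
\[
K_{s-1}-K_s=K_{s-1}^{1/2}\big[I-(I+H)^{-1}\big]K_{s-1}^{1/2}\succeq\tfrac23K_{s-1}M_sK_{s-1}.
\]
Let $a=1/r$ and $b=a+\tau_t\ge\|A_t\|_\op$. For a unit vector $u$, telescoping gives
\[
\sum_{s\le t}\|Z_s^\top A_{s-1}K_{s-1}(z)u\|_2^2\le12\Big(\frac1{a^2+z^2}-\frac1{b^2+z^2}\Big).
\]
Since $\frac2\pi\int_0^\infty A_{s-1}K_{s-1}(z)\,dz=I$, Minkowski's inequality yields
\[
\Big(\sum_{s\le t}\|Z_s^\top u\|_2^2\Big)^{1/2}
\le\frac{2\sqrt{12}}\pi\int_0^\infty\min\Big\{\frac1a,\frac1z,\frac b{z^2}\Big\}dz
\le3\Big(2+\log\frac ba\Big).
\]
The same argument with $B_s$ bounds $\sum_sZ_s^\top Z_s$.
\end{proof}

\begin{lemma}[Local soft maximum]\label{lem:smax}
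For every $d$ there is a $C^\infty$ convex function $S:\R^d\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] $\max v\le S(v)\le\max v+1$, and $\nabla S(v)$ is a probability vector.
\item[(ii)] Near $v$, the function does not depend on any coordinate with $v_j\le\max v-1$. If this covers all coordinates but one, then $S=\max$ near $v$.
\item[(iii)] $u^\top\nabla^2S(v)u\le C\log(ed)\|u\|_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=1+1/\log(ed)$, and let $S_0(v)$ be the maximum of $\langle\pi,v\rangle+\frac14(1-\|\pi\|_q^2)$ over the simplex. Then $\max\le S_0\le\max+\frac14$. The function $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex in $\ell_q$, and $\|\cdot\|_1\le e\|\cdot\|_q$. Hence $\nabla S_0$ is $C\log(ed)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

The partial derivatives of $\frac14\|\pi\|_q^2$ lie in $[0,\frac12]$ on the simplex. So the maximizer has $\pi_j=0$ whenever $v_j<\max v-\frac12$. Convolving $S_0$ with a smooth even density supported in $[-\frac18,\frac18]^d$ gives $S$.
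\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Local solver]\label{lem:local}
Let $\cK$ be the primal player's set. Algorithm~\ref{alg1} makes $O(R^3)$ queries, of which $O(R)$ use $\nabla_Xf$. Its output satisfies
\[
\Phi(\widehat X)\le\min_{\bar X+h\cK}\Phi+CLh^2\log^3(erR).
\]
\end{lemma}

\begin{proof}
Let $\tilde\Phi(U)=\max_{V\in\cB}\tilde f(U,V)$, and let $U^*$ minimize it over $\cK$. Put $P(V)=\nabla_U\tilde f(0,V)$, so that $P_s=P(V_s)$. The map $P$ is $R$-Lipschitz, and
\begin{equation}\label{lin}
|\tilde f(U,V)-\tilde f(0,V)-\langle P(V),U\rangle|\le\tfrac12\qquad(U,V\in\cB).
\end{equation}
Define $G_s=P_s-P_{s-1}$ and
\[
\Gamma_t=\sum_{s=1}^t\big(\tilde\Phi(U^*)-\tilde f(U^*,V_s)\big)\ge0.
\]
Since $G_0=0$, summation by parts gives
\[
\Sigma_t:=\sum_{s=1}^t\langle G_s-G_{s-1},U_s-U^*\rangle
=\langle G_t,U_t-U^*\rangle-\sum_{s=1}^{t-1}\langle G_s,U_{s+1}-U_s\rangle.
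\]

\paragraph{The basic inequality.}
Write $\tau^U_t,\tau^V_t$ for the trace growth of the two players, and $\bar U_t=\frac1t\sum_{s\le t}U_s$. Apply \eqref{lin}, the dual regret bound, \eqref{lin} again, and the primal regret bound. For every $V\in\cB$,
\begin{align*}
t\tilde f(\bar U_t,V)&\le\sum_s\tilde f(U_s,V)+t
\le\sum_s\tilde f(U_s,V_s)+2t+1-6\tau_t^V\\
&\le t\tilde\Phi(U^*)-\Gamma_t+\sum_s\langle P_s,U_s-U^*\rangle+3t+1-6\tau_t^V\\
&\le t\tilde\Phi(U^*)-\Gamma_t+\Sigma_t+4t+2-6(\tau_t^U+\tau_t^V).
\end{align*}
Consequently
\begin{equation}\label{basic}
t\big(\tilde\Phi(\bar U_t)-\tilde\Phi(U^*)\big)+\Gamma_t+6(\tau_t^U+\tau_t^V)\le6t+\Sigma_t.
\end{equation}
Every term on the left is nonnegative.

\paragraph{Upper bound for the cost.}
Since $\|G_s\|_*\le2R$, we have $|\Sigma_t|\le4Rt$. As $n\le3R$, inequality \eqref{basic} gives $\tau_t^U+\tau_t^V\le6R^2$ for all $t\le n$. The function $\tilde f(U,\cdot)$ is $R^2$-smooth, so each dual subproblem is $9R^2$-smooth. By Lemma~\ref{lem:known}(c), each costs $O(R^2)$ queries. This proves the query counts.

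\paragraph{Upper bound for $\Sigma_n$.}
Put $\ell_R=\log(erR)$. By Lemma~\ref{lem:metric}, the increments of both players have square function at most $C\ell_R$.

Apply Lemma~\ref{lem:affine} at $U^*$. For weights at most $2/(n-1)$, the Jensen gap is at most $2\Gamma_n/(n-1)$. The maps $P$ and $\nabla_U\tilde f(U^*,\cdot)$ differ by at most $1$. So Lemma~\ref{lem:groth} applies to $P$ with $\eta=2+4\sqrt{\Gamma_n/n}$.

Take $Z_s=U_{s+1}-U_s$ for $s<n$, and $Z_n=0$. The boundary term and the term $s=1$ contribute at most $8R$. Therefore
\[
|\Sigma_n|\le C\ell_R^2R+C\ell_R^{3/2}\big(n+\sqrt{n\Gamma_n}\big)\le\Gamma_n+C\ell_R^3n.
\]
Substituting in \eqref{basic} cancels $\Gamma_n$ and gives $\tilde\Phi(\bar U_n)-\tilde\Phi(U^*)\le C\ell_R^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each value $\widehat\Phi$ costs $O(R^2)$ queries. The stopping test permits at most $1+4(\Delta+Lh^2)/(\epsilon h)=O(1+\ell^3L\Delta/\epsilon^2)$ iterations. Since $R=C_0\ell^3LD/\epsilon$, the stated counts follow.

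We have $\log(erR)\le4\ell+\log C_0$. So for large $C_0$, the returned point satisfies
\[
\Phi(X_j)-\min_{X_j+h\cB}\Phi\le\frac{\epsilon h}4+Lh^2+CLh^2\log^3(erR)\le\frac{\epsilon h}2.
\]
Let $X'$ minimize $\Phi+\epsilon\|\cdot-X_j\|_\op$ over $X_j+h\cB$. Then $\|X'-X_j\|_\op\le h/2\le\epsilon/L$. Thus $X'$ is an interior minimizer, and \eqref{stat} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
Use $\cK=\{U\in\cB:\|\bar X+hU\|_\op\le D\}$, and put $\ell=\log(erLD^2/\delta)$. One call from the origin with $h=D$ leaves primal error at most $C\ell^3LD^2$. Now take $h=\delta/(C_0\ell^3LD)$. By convexity and Lemma~\ref{lem:local}, each further call changes the error $\mathcal E$ to at most
\[
\Big(1-\frac h{2D}\Big)\mathcal E+\frac h{2D}\cdot\frac\delta4.
\]
After $O(\ell D/h)$ calls, the error is at most $\delta/2$. Exchange the players and repeat. The two errors add up to the duality gap.
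\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Notation in this appendix is local. Fix integers $m\ge2$ and $J\ge1$, and a number $\ell\ge\log(mJ)$ larger than an absolute constant. Put $k=m^2$ and $\rho=2^{-\lceil6\ell\rceil}\le e^{-4\ell}$. A dot denotes a direction, and $dF$, $d^2F$ are the first and second derivatives of $F$ along it.

A function of ordered coordinates is a \emph{zero-chain} if, whenever the coordinates with index at least $n$ vanish, so do the partial derivatives with index greater than $n$. A smooth function of several zero-chains is a zero-chain.

Fix a smooth even function $\omega$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Set
\[
\sigma_\nu(t)=t\,\omega(t/\nu),\qquad\Psi(t)=1-\omega(1+\max\{t,0\}).
\]
Thus $\Psi$ is smooth and rises from $0$ to $1$ on $[0,1]$. Fix a smooth, even, convex, $1$-Lipschitz function $\varphi$ with
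\[
\varphi=0\text{ on }[-16,16],\qquad\varphi(32)\ge4,\qquad\varphi''\ge c\text{ on }[32,128],\qquad\varphi''\le C.
\]
Finally, for a vector $u$ put
\[
N(u)=S(2,u,-u)-2,\qquad N_+(u)=S(2,u)-2,
\]
with value $0$ on the empty vector. By Lemma~\ref{lem:smax}, both are convex and nonnegative, and $N_+$ is nondecreasing. Both are locally independent of coordinates with $|u_j|\le1$. Also $\|u\|_\infty-2\le N(u)\le\|u\|_\infty$. Every soft maximum below has Hessian bound $C\ell$.

We first build a \emph{block}: a zero-chain of length about $m^4$ whose maximum over the dual variables is a total variation penalty. We then join $J$ blocks and embed the result in matrices.

\subsection{One block}

The primal coordinates are $x_{b,i}$ for $1\le b\le m$ and $0\le i\le m$. They form rows $x_i=(x_{b,i})_b$. A \emph{link} is a pair $e=(b,i)$ with $i\ge1$, and the $m^2$ links are ordered lexicographically. Link $e$ has endpoints $a_e=x_{b,i-1}$ and $a_e'=x_{b,i}$, and dual coordinates
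\[
y_e=(s_e,w_{e,1},\dots,w_{e,k},t_e).
\]
Order the primal coordinates lexicographically, and insert $y_e$ between $a_e$ and $a_e'$. Write $y_{>e}$ for the dual coordinates of later links. With $s_i=(s_{(b,i)})_b$ and $t_i=(t_{(b,i)})_b$, define
\begin{gather*}
\|x\|=\max_i\|x_i\|_2,\qquad
|x|^2=\frac1{m+1}\sum_i\|x_i\|_2^2,\qquad
\TV(x)=\sum_{i=1}^m\|x_{i-1}-x_i\|_2,\\
\|y\|=\max_{i,e,j}\big\{\|s_i\|_2,\ \|t_i\|_2,\ |w_{e,j}|/6\big\}.
\end{gather*}
Note that $\TV(x)\le4m|x|$ and $|x|\le\|x\|\le|x|+\TV(x)$.

The \emph{energy} of a link is
\begin{gather*}
E_e(y)=\varphi(s_e-t_e)+G_e(y),\qquad
G_e=\tau_e\,S\Big(0,\frac{v_{e,1}}{\tau_e},\dots,\frac{v_{e,k}}{\tau_e}\Big)\ge0,\\
v_{e,j}=\varphi(s_e+t_e)+N(s_e)-9-w_{e,j}-\frac jk,\qquad
\tau_e=\frac1k+\frac12N(y_{>e}).
\end{gather*}
The first term pulls $t_e$ toward $s_e$. The second cancels this pull until every $w_{e,j}$ has been found. The temperature $\tau_e$ is small only when the later links are small.

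\begin{lemma}\label{lem:energy}
On the whole dual coordinate space, the following hold.
\begin{enumerate}
\item[(a)] Each $G_e$ is convex, $|dE_e|\le C\|\dot y\|_\infty$, and $\sum_ed^2E_e\le C\ell m^2\|\dot y\|_\infty^2$.
\item[(b)] Each $E_e$ is a zero-chain, and $E_e=0$ when $y_e=0$ and $y_{>e}=0$.
\item[(c)] If $t=s$, $\|s\|_\infty\le1$ and $w\equiv6$, then $E_e(y/\nu)=0$ for every $e$ and $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first record that
\begin{equation}\label{dead}
\|y_e\|_\infty\le4\text{ and }\tau_e\le1\quad\Longrightarrow\quad E_e=0\text{ near }y.
\end{equation}
Indeed, in this case $\varphi(s_e\pm t_e)$ vanishes locally and every $v_{e,j}<-1$.

(a) The perspective $(v,\tau)\mapsto\tau S(0,v/\tau)$ is convex and nondecreasing in $v$. With $u=(0,v/\tau)$, its derivative in $\tau$ is $S(u)-\langle\nabla S(u),u\rangle$, which lies in $[0,2]$ by Lemma~\ref{lem:smax}. The functions $v_{e,j}$ and $\tau_e$ are convex and $C$-Lipschitz. This gives convexity and the first-derivative bound.

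The Hessian of $S$ annihilates constant vectors and involves only entries within $1$ of the maximum. Hence the second derivative of the perspective is at most $C\ell(\|\dot v\|_\infty+|\dot\tau|)^2/\tau$. By the chain rule,
\[
d^2E_e\le C\ell(1+1/\tau_e)\|\dot y\|_\infty^2.
\]
Links with $\tau_e\ge1$ contribute at most $C\ell m^2\|\dot y\|_\infty^2$ in total. If $\tau_e<1$, then $\|y_{>e}\|_\infty<4$. So at most one such link has $\|y_e\|_\infty>4$, and it contributes at most $C\ell k\|\dot y\|_\infty^2$. The others contribute nothing, by \eqref{dead}.

(b) The last claim follows from \eqref{dead}. Suppose all coordinates from index $n$ onward vanish, and consider a dual coordinate of index greater than $n$, in link $e$. Other energies depend on it only through their temperatures, and these have zero derivative in a vanishing coordinate. Also $\tau_e=1/k$. There are three cases for $E_e$.
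\begin{itemize}
\item If the coordinate is $s_e$ or $w_{e,1}$, then $y_e=0$ and \eqref{dead} applies.
\item If it is $w_{e,j}$ with $j\ge2$, then $v_{e,j}=v_{e,j-1}-\tau_e$, so this entry has zero weight in $\nabla S$.
\item If it is $t_e$, the derivative is $-\pi_0\varphi'(s_e)$, where $\pi_0$ is the weight of the entry $0$. When $\varphi'(s_e)\ne0$ we have $|s_e|>16$. Since $w_{e,k}=0$, this gives $v_{e,k}\ge4$ and $\pi_0=0$.
\end{itemize}

(c) At $y/\nu$ we have $v_{e,j}\le-9-3/\nu$ and $\tau_e\le1+3/\nu$. Hence $G_e=0$.
\end{proof}

Put $\psi=\sigma_{64}-\sigma_{32}$ and $\gamma(z)=z+\sqrt{1+z^2}-1$. For a large absolute constant $K$, define
\begin{align*}
T_e(x,y)&=\sigma_1(a_e')\,\psi(s_e-t_e)\,\omega\big(N((E_{e'})_{e'>e})\big),\\
\cU(x,y)&=\sum_eT_e(x,y)-K\ell\sum_e\gamma(E_e(y)),\\
Q(x,y)&=\sum_e\Big[(a_e-a_e')s_e+\sigma_{m\rho}(a_e')\sigma_{32\rho}(s_e)-Km\rho^2\varphi(s_e/\rho)\Big],\\
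g(x,y)&=Q(x,y)+\sum_{\nu\in\{\rho,2\rho,4\rho,\dots,1\}}\nu^2\,\cU(x/\nu,y/\nu).
\end{align*}
The bilinear part of $Q$ would reveal $a_e'$ as soon as $s_e\ne0$. The terms $T_e$ cancel this effect one scale at a time.

\begin{lemma}\label{lem:block}
On $\{\|y\|\le1\}$, the function $g$ has the following properties.
\begin{enumerate}
\item[(a)] It is concave in $y$, and $g(x,0)=0$.
\item[(b)] $|d^2g|\le C\ell^3(\|\dot x\|+m\|\dot y\|)^2$. Where $|x|=O(m)$, also $|g|\le C\ell m^2$ and $|dg|\le C\ell m(\|\dot x\|+m\|\dot y\|)$.
\item[(c)] $|\max_{\|y\|\le1}g(x,y)-\TV(x)|\le Ce^{-\ell}$.
\item[(d)] It is a zero-chain, and $\nabla g(0,0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $T_e$ vanishes with all its derivatives unless $32<|s_e-t_e|<128$ and every later energy is less than $4$. The first condition implies $E_e\ge4$. So at any point at most one $T_e$ is active.

(a) Along a dual direction, the active term satisfies
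\begin{equation}\label{Te}
|d^2T_e|\le C\Big[(\dot s_e-\dot t_e)^2+\ell\max_{e'>e}(dE_{e'})^2+\max_{e'>e}d^2E_{e'}\Big].
\end{equation}
For that link, $d^2E_e\ge c(\dot s_e-\dot t_e)^2$. For every link,
\[
d^2\gamma(E_{e'})\ge d^2E_{e'}+c\,(dE_{e'})^2\,\mathbf 1\{E_{e'}\le4\}.
\]
Thus $\cU$ is concave in $y$ for large $K$. The middle term of $Q$ has second derivative in $s_e$ at most $Cm$, supported on $32\rho\le|s_e|\le64\rho$. The last term of $Q$ dominates it. The identity $g(x,0)=0$ follows from the definitions and Lemma~\ref{lem:energy}(b).

(b) Lemma~\ref{lem:energy}(a) and \eqref{Te} give
\[
|d\cU|\le C\|\dot x\|+C\ell m^2\|\dot y\|,\qquad
|d^2\cU|\le C\|\dot x\|^2+C\ell^2m^2\|\dot y\|^2.
\]
Rescaling multiplies the first bound by $\nu$ and preserves the second. There are $O(\ell)$ scales, and $\sum\nu\le2$. Next,
\[
|d^2Q|\le C\sum_{i=1}^m\Big[\frac{\|\dot x_i\|_2^2}m+(\|\dot x_{i-1}\|_2+\|\dot x_i\|_2)\|\dot s_i\|_2+m\|\dot s_i\|_2^2\Big]\le C(\|\dot x\|+m\|\dot y\|)^2.
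\]
Since $m^3\rho\le1$, we also have $|dQ|\le Cm\|\dot x\|+C(m|x|+1)\|\dot y\|$. These estimates and $g(x,0)=0$ prove (b).

(c) We have $|T_e|\le CE_e$, so $\cU\le0$. By Lemma~\ref{lem:energy}(c), all the rescaled copies of $\cU$ vanish at $t=s$, $w\equiv6$. The maximum of the bilinear part of $Q$ is $\TV(x)$. The remaining terms total at most $Cm^3\rho\le Ce^{-\ell}$.

(d) Suppose all coordinates from index $n$ onward vanish. First take a dual coordinate of larger index, in link $e$. The energies have zero derivative in it. Since $a_e'=0$, the factor $\psi(s_e-t_e)$ contributes nothing. If the coordinate is $s_e$, then $a_e=a_e'=s_e=0$, so $Q$ contributes nothing either.

Now take a primal coordinate of larger index. As a left endpoint $a_e$, it contributes $s_e=0$. If it is a right endpoint $a_e'$, then $t_e=0$ and all later energies vanish. That link contributes
\[
-s_e+\sigma_{32\rho}(s_e)+\sum_\nu\big(\sigma_{64\nu}(s_e)-\sigma_{32\nu}(s_e)\big)=-s_e+\sigma_{64}(s_e)=0.
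\]
The same computations give $\nabla g(0,0)=0$.
\end{proof}

\subsection{Joining the blocks}

Take $J$ blocks $(x^p,y^p)$ and additional primal coordinates $z_1,\dots,z_{J+1}$, called \emph{clocks}. The order is $z_1$, block $1$, $z_2$, \dots, block $J$, $z_{J+1}$. Use the norms
\[
\|(z,x)\|=\max\Big\{\|z\|_2,\ \max_i\|(x_i^p)_p\|_2\Big\},\qquad\|y\|=\max_p\|y^p\|.
\]
Define
\[
\zeta(u,v)=\int_v^\infty\Psi(-t)\,dt-\Psi(u)\int_{-\infty}^v\omega(t/2)\,dt.
\]
This function has bounded first and second derivatives, is nonincreasing in both arguments, and is at least $-8$. It satisfies $\nabla\zeta(0,0)=0$ and
\begin{equation}\label{drive}
\partial_v\zeta\le-1\ \text{ if }u\ge1,\ v\le2;\qquad
u\,\partial_u\zeta\ge-C,\quad v\,\partial_v\zeta\ge-C\ \text{ everywhere}.
\end{equation}
Let $H$ be the sum of $\zeta$ over the pair $(1,z_1)$ and, for each $p\le J$, the pairs
\[
(z_p,x^p_{1,0}),\qquad(x^p_{b,m},x^p_{b+1,0})\ \ (b<m),\qquad(x^p_{m,m},z_{p+1}).
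\]
Let $\Lambda=K'm$, where $K'$ is a large absolute constant fixed in Lemma~\ref{lem:slope}. Put
\[
\Omega_p=\Psi\Big(\frac{z_p}\Lambda-4\Big)\,\omega\Big(N_+\Big(\frac{z_{>p}}\Lambda\Big)\Big),\qquad
\Psi_p=\Psi\Big(\frac{z_p}\Lambda-5\Big),\qquad
\chi_p=\omega\Big(\frac{|x^p|}\Lambda\Big),
\]
and
\[
F=H-\sum_{p\le J}\int_0^{z_p}\Psi(t)\,\omega\Big(\frac t{6\Lambda}\Big)dt
+\sum_{p\le J}\Big[\chi_p\Omega_p\,g(x^p,y^p)+(1-\chi_p\Psi_p)|x^p|^2\Big].
\]
As a clock advances, it switches off the earlier blocks, switches on its own block, and then removes the quadratic that holds that block near the origin. Let $\Phi_0(z,x)$ be the same expression with $g(x^p,y^p)$ replaced by $\TV(x^p)$.

\begin{lemma}\label{lem:F}
On $\{\|y\|\le1\}$, the function $F$ is a zero-chain, is concave in $y$, and satisfies
\[
|d^2F|\le C\ell^3\big(\|(\dot z,\dot x)\|+m\|\dot y\|\big)^2.
\]
Its primal function $\Phi_F=\max_{\|y\|\le1}F$ satisfies $|\Phi_F-\Phi_0|\le Ce^{-\ell}$ and $\Phi_F(0)-\inf\Phi_F\le CJm$.
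\end{lemma}

\begin{proof}
The terms of $H$ couple consecutive coordinates, so $H$ is a zero-chain. The integrals and the functions $\Omega_p,\Psi_p,\chi_p,|x^p|^2$ have zero derivative in every vanishing coordinate. With Lemma~\ref{lem:block}(a),(d), this gives the zero-chain property and concavity.

The factor $\Omega_p$ vanishes with all its derivatives unless $z_p>4\Lambda$ and every later clock is below $4\Lambda$. So at most one block is active at any point. Along a unit direction, the first two derivatives of $\chi_p\Omega_p$ are at most $C/m$ and $C\ell/m^2$. The product rule and Lemma~\ref{lem:block}(b) then bound the active term.

The second derivative of $(1-\chi_p\Psi_p)|x^p|^2$ is at most $C(\dot z_p^2+|\dot x^p|^2)$, and $\sum_p|\dot x^p|^2\le\|(\dot z,\dot x)\|^2$. The remaining terms have bounded Euclidean Hessian and involve only $z$ and the rows $i=0,m$. This proves the Hessian bound.

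Lemma~\ref{lem:block}(c) gives the approximation by $\Phi_0$. Finally, $\Phi_F(0)\le0$ and $\Phi_F\ge F(\cdot,0)\ge-CJm$.
\end{proof}

\begin{lemma}\label{lem:slope}
At every point with $z_{J+1}<1$, there is a direction of norm at most $1$ along which $\Phi_0$ decreases at rate at least $1/20$.
\end{lemma}

\begin{proof}
In this proof, the constants $c,C$ do not depend on $K'$.

When a clock $z_p$ increases, the only contribution to the derivative of $\Phi_0$ that can be positive comes from the first factor of $\Omega_p$. It is at most $C\,\TV(x^p)/\Lambda$, and it is present only if $4\Lambda<z_p<5\Lambda$. If every clock is below $1$, increasing $z_1$ therefore works by \eqref{drive}.

Otherwise, let $p\le J$ be the last index with $z_p\ge1$, and write $x=x^p$. The bracket of block $p$ in $\Phi_0$ depends on $x$ only through $\TV(x)$ and $|x|$. Its partial derivatives in these two quantities are
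\[
\alpha=\chi_p\Omega_p\in[0,1],\qquad
\beta=2(1-\chi_p\Psi_p)|x|+\frac{|\omega'(|x|/\Lambda)|}\Lambda\big(\Psi_p|x|^2-\Omega_p\TV(x)\big).
\]
Only the rows $x_0$ and $x_m$ enter $H$. Its gradients $H_0,H_m$ in these rows have nonpositive entries, and \eqref{drive} gives
\begin{equation}\label{radial}
\langle H_i,x_i\rangle\ge-Cm\qquad(i=0,m).
\end{equation}

\emph{Case 1: $z_p\le6\Lambda$.} The integral term has derivative $-1$ in $z_p$. So increasing $z_p$ gives rate at least $1/2$, unless $4\Lambda<z_p<5\Lambda$ and $\TV(x)\ge c\Lambda$. In that event $\Psi_p=0$. Since $\TV(x)\le4m|x|$, we then have $\beta\ge|x|$ for large $K'$.

Take $\dot x_i=-x_i/\max\{\|x_i\|_2,\theta_i\}$, with $\theta_0=\theta_m=m$ and $\theta_i=1$ otherwise. By \eqref{radial}, $H$ increases at rate at most $C$. After time $t\le1$, every interior row has been mapped by $I-t\Pi$, where $\Pi$ is the projection onto the unit ball. This map is nonexpansive, so $\TV$ increases only through its two end terms, at rate at most $4$. The decrease through $|x|$ has rate at least
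\[
\frac1{m+1}\sum_i(\|x_i\|_2-\theta_i)\ge\frac{\TV(x)}{4m}-3\ge cK'-3.
\]
For large $K'$, the net rate exceeds $1$.

In the remaining cases $z_p>6\Lambda$. Then $\Omega_p=\Psi_p=1$, and $\beta\ge2(1-\alpha)|x|$ because $\Lambda\ge4m$. If $|x|\le\Lambda$, then $\alpha=1$ and $\beta=0$.

\emph{Case 2: $z_p>6\Lambda$ and $\beta>1/10$.} Here $|x|>\Lambda$. Take $\dot x=-x/\|x\|$. By \eqref{radial}, the rate is at least
\[
\frac{\alpha\TV(x)+\beta|x|-Cm}{\|x\|}\ge\frac{\alpha\TV(x)+\beta|x|/2}{\|x\|}.
\]
If $\alpha\ge1/2$, this is at least $1/20$, since $\|x\|\le|x|+\TV(x)$. Otherwise $\beta\ge\Lambda$, and $\|x\|\le\sqrt{m+1}\,|x|$ gives a rate of at least $1$.

\emph{Case 3: $z_p>6\Lambda$ and $\beta\le1/10$.} Now $\alpha\ge9/10$, and along a unit direction the contribution through $|x|$ is at most $1/10$.

If $\|H_0+H_m\|_2\ge1/2$, translate every row along the unit vector opposite to $H_0+H_m$. This preserves $\TV$ and gives rate at least $4/10$.

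Otherwise $\|H_0\|_2,\|H_m\|_2<1/2$, since both have nonpositive entries. If the rows are not all equal, take $\dot x_i=(x_0-x_i)/\max_j\|x_0-x_j\|_2$. Then $\TV$ decreases at rate at least $1$, and the net rate is at least $3/10$.

If all rows are equal, \eqref{drive} and $\|H_0\|_2<1/2$ give $x_{b,0}>2$ for $b=1,\dots,m$ in turn. Thus $x_{m,m}>2$. Since $z_{p+1}<1$, increasing $z_{p+1}$ gives rate at least $1$.
\end{proof}

\subsection{Embedding in matrices}

Let $T_0>Jm^4$ be the total number of coordinates. Assign a matrix row to each coordinate as follows. In $X$, the clocks share one row, and for each $i$ the coordinates $x^p_{b,i}$ share one row. In $Y$, each vector $s_i^p$, each vector $t_i^p$, and each scalar $w^p_{e,j}$ has its own row. Both matrices have $d$ columns, where $d=(T_0+1)(1+\text{total number of rows})$.

Let $u_1,\dots,u_{T_0}\in\R^d$ be orthonormal, and let $D_0\ge m$. Read coordinate $n$ as the inner product of its row with $u_n$, multiplied by $1/D_0$ for the coordinates $s,t$ and by $6/D_0$ for the coordinates $w$. Let $f_0(X,Y)$ be $F$ evaluated at these coordinates. Then
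\[
\|(z,x)\|\le\|X\|_\op,\qquad\|y\|\le\|Y\|_\op/D_0.
\]
Every coordinate vector is represented by a matrix with mutually orthogonal rows, for which equality holds. Hence the ball $\|Y\|_\op\le D_0$ maps onto $\{\|y\|\le1\}$, and the directions in Lemma~\ref{lem:slope} have spectral norm at most $1$. By Lemma~\ref{lem:F} and polarization, $f_0$ satisfies Assumption~\ref{as1} with $L_0=\ell^4$. We now regard $\Phi_F$ and $\Phi_0$ as functions of $X$.

\paragraph{No point with $z_{J+1}=0$ is $\epsilon_0$-stationary, where $\epsilon_0=1/100$.}
Put $h=\epsilon_0/L_0$. Suppose that $X'$ is within $h$ of such a point and satisfies \eqref{stat} with $\epsilon_0$. Danskin's theorem and smoothness give
\[
\Phi_F(X'+V)\ge\Phi_F(X')-\epsilon_0\|V\|_\op-\tfrac{L_0}2\|V\|_\op^2\ge\Phi_F(X')-0.015\,h\qquad(V\in h\cB).
\]
On $X'+h\cB$ we have $z_{J+1}<1$. By Lemma~\ref{lem:slope}, a minimizer $X''$ of $\Phi_0+\frac1{25}\|\cdot-X'\|_\op$ over this ball lies on its boundary. Therefore $\Phi_F(X'')\le\Phi_F(X')-0.04\,h+Ce^{-\ell}$. This is a contradiction for large $\ell$.

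\paragraph{The resisting oracle.}
Consider a deterministic algorithm that makes fewer than $T_0$ queries. At its $n$th query, choose $u_n$ orthogonal to $u_1,\dots,u_{n-1}$ and to all rows of the first $n$ queries. The value of $d$ permits this. Later vectors are also orthogonal to those rows, so all coordinates of index at least $n$ vanish at query $n$. By the zero-chain property, the answer depends only on $u_1,\dots,u_n$.

When the algorithm stops, choose the remaining vectors orthogonal also to the rows of its output. All answers are then consistent with a single function $f_0$, and the output has $z_{J+1}=0$. It is not $\epsilon_0$-stationary.

\paragraph{Scaling.}
Take $\ell=\log(L\Delta/\epsilon^2)$ and, for a large absolute constant $C_1$,
\[
\lambda=\frac{L_0\epsilon}{\epsilon_0L},\qquad D_0=\frac D\lambda,\qquad m=\lfloor D_0\rfloor,\qquad J=\Big\lfloor\frac\Delta{C_1\epsilon D}\Big\rfloor.
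\]
The hypotheses of the theorem ensure that $m\ge2$, $J\ge1$, $mJ\le e^\ell$, and $\ell$ is large. Define
\[
f(X,Y)=\frac{L\lambda^2}{L_0}f_0(X/\lambda,Y/\lambda).
\]
This function is $L$-smooth and is concave on the dual ball of radius $D$. Its initial gap is at most $C\epsilon\lambda mJ\le C\epsilon DJ\le\Delta$. A point $X$ is $\epsilon$-stationary for $f$ exactly when $X/\lambda$ is $\epsilon_0$-stationary for $f_0$. Every deterministic algorithm therefore needs at least
\[
Jm^4\ge c\,\frac\Delta{\epsilon D}\Big(\frac{LD}{\ell^4\epsilon}\Big)^4=\frac c{\ell^{16}}\cdot\frac{L^4D^3\Delta}{\epsilon^5}
\]
queries. All dimensions are polynomial in $mJ\le L\Delta/\epsilon^2$. This proves Theorem~\ref{thm:lower}.\qed

\end{document}
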